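\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\err}{\operatorname{err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\HS}{\operatorname{HS}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}

\title{Reconstruction from Recurrence Rates: Sharp Thresholds for Gaussian Functional Data and a Consistent Independence Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The joint recurrence rate of a sample of size $n$ from $(X,Y)$ lists the pairs of interpoint distances, but not the observations to which they belong. This article finds when these labels can be recovered for Gaussian functional data. Let $X$ and $Y$ be independent Gaussian elements of Hilbert spaces, with covariance eigenvalues of orders $j^{-\beta_1}$ and $j^{-\beta_2}$, and let $\gamma=\beta_1+\beta_2-1$. If $\gamma<2$, no rule places a positive proportion of the distances correctly. If $2<\gamma<4$, the optimal number of misplaced distances is $n^{4-\gamma+o(1)}$. If $\gamma>4$, both distance matrices are recovered exactly, up to the order of the sample, with probability tending to one. For $\gamma>2$ we deduce an independence test that uses only the joint recurrence rate and the two exponents. It is consistent against every dependent law whose marginals have bounded densities with respect to the two Gaussian laws, including laws under which the two interpoint distances are independent. The procedures use exact distances and exhaustive search.
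\end{abstract}

\section{Introduction}

Consider independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$ of random elements of metric spaces, and the hypothesis $H_0$ that $X$ and $Y$ are independent. Several general tests of $H_0$ are functions of the matrices $(d(X_i,X_j))$ and $(d(Y_i,Y_j))$. Examples are the Hilbert--Schmidt criterion (HSIC) of Gretton et al.\ \cite{Gretton}, the distance covariance of Sz\'ekely et al.\ \cite{Szekely}, extended to metric spaces by Lyons \cite{Lyons}, and the test of Heller et al.\ \cite{Heller}. Each of them needs to know which distances share an observation.

Kalemkerian and Fern\'andez \cite{KF} start instead from the recurrence plots of Eckmann et al.\ \cite{Eckmann}. They use only the joint recurrence rate
\[
RR_n^{X,Y}(r,s)=\frac1{n(n-1)}\sum_{i\ne j}\mathbf 1_{\{d(X_i,X_j)<r,\ d(Y_i,Y_j)<s\}},\qquad r,s>0,
\]
and its margins $RR_n^X$ and $RR_n^Y$. For a distribution function $G$, their statistic is
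\[
T_n=n\iint\big(RR_n^{X,Y}(r,s)-RR_n^X(r)RR_n^Y(s)\big)^2\,dG(r,s).
\]
It performs well in simulations in which the observations are paths of Gaussian processes \cite{KF,KF2}. Their consistency theorem, however, requires $d(X_1,X_2)$ and $d(Y_1,Y_2)$ to be dependent, and their Remark 3 sets the other alternatives aside. This raises two questions. How much is lost when the distance matrices are reduced to recurrence rates? Is the gap in consistency a defect of $T_n$, or of recurrence rates themselves?

Thiel et al.\ \cite{Thiel} asked the first question for recurrence plots, which keep the indices $i,j$. Recurrence rates discard the indices, so the problem becomes one of unlabelled distance geometry (see \cite{Dokmanic} for a survey and \cite{MN} for the population version). Boutin and Kemper \cite{BK} proved that $n\ge p+2$ generic points of $\R^p$ are determined by their unlabelled distances. Gortler et al.\ \cite{GTT} extended this to globally rigid graphs, and Tsakiris \cite{Tsakiris} treats generic matrices of deficient rank. These results rest on polynomial identities among the entries. For functional data no such identity is available, because the observations are affinely independent for every $n$.

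The purpose of this article is to show that smoothness can replace finite dimension, and to find how much of it is needed. We work in Hilbert spaces, with laws dominated by Gaussian laws whose eigenvalues decay polynomially. There are two sharp thresholds, one for recovering almost all the labels and one for recovering all of them. Above the first, recurrence rates support a test that is consistent against every dependent coupling of such marginals. For two independent fractional Brownian motions in $L^2[0,1]$, the thresholds are $H_X+H_Y=1/2$ and $H_X+H_Y=3/2$. The results concern the information in the data, and we do not claim an efficient algorithm.

Section 2 defines the procedures and states the results on reconstruction (Subsection 2.1), consistency (Subsection 2.2) and contiguous alternatives (Subsection 2.3). Section 3 applies them to continuous time series. Section 4 contains the conclusions, and the proofs are collected in Section 5.

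\section{Approach and theoretical results}

To treat marginal and joint recurrence rates together, let $q\in\{1,2\}$ and $Z=(Z^c)_{c\le q}$, with $Z^1=X$ and, if $q=2$, $Z^2=Y$. Each $Z^c$ takes values in a separable Hilbert space. On it we fix a centered Gaussian law $\Gamma_c$, whose covariance has eigenvalues
\[
\tau_{c,1}\ge\tau_{c,2}\ge\cdots>0,\qquad \tau_{c,j}\asymp j^{-\beta_c},\qquad\beta_c>1 .
\]
We identify the space with $\ell^2$ through the eigenbasis, and put
\[
\Gamma=\bigotimes_c\Gamma_c,\qquad\gamma_c=\beta_c-\tfrac12,\qquad\gamma=\sum_c\gamma_c .
\]
We consider two classes of laws $P$ for $Z$:
\begin{itemize}
\item $P\in\mathcal P$ if $P$ has a bounded density with respect to $\Gamma$;
\item $P\in\mathcal Q$ if, for each $c$, the law of $Z^c$ has a bounded density with respect to $\Gamma_c$.
\end{itemize}
The class $\mathcal Q$ contains $\mathcal P$ and puts no restriction on the dependence between $X$ and $Y$. Every product law in $\mathcal Q$ belongs to $\mathcal P$. We write whp for ``with probability tending to one as $n\to\infty$''.

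Let $Z_1,\dots,Z_n$ be i.i.d.\ with law $P$. Let $\mathcal E$ be the set of the $N=\binom n2$ edges $ij$ of the complete graph on $\{1,\dots,n\}$, and define
\[
D(ij)=(D_c(ij))_{c\le q},\qquad D_c(ij)=\|Z_i^c-Z_j^c\|^2 .
\]
For $P\in\mathcal Q$ these $N$ points of $\R^q$ are almost surely distinct. Knowing the recurrence rate ($RR_n^X$ if $q=1$, $RR_n^{X,Y}$ if $q=2$) is the same as knowing their unordered list.

An \emph{arrangement} is an array $M=D\circ\pi$, where $\pi$ is a permutation of $\mathcal E$. We view each component $M_c$ as a symmetric matrix with zero diagonal. The set of all arrangements depends only on the recurrence rate. A \emph{reconstruction} $\widehat D$ is a measurable function of the recurrence rate that selects one arrangement. The order of the sample cannot be recovered, so we count errors by
\[
\err(M)=\min_\sigma\#\{uv\in\mathcal E:\ M(uv)\ne D(\sigma(u)\sigma(v))\},
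\]
where $\sigma$ ranges over the permutations of $\{1,\dots,n\}$.

Our procedures search for arrangements that have three typical properties of $D$. Fix a small $\varepsilon>0$ and put
\[
L=n^\varepsilon,\qquad k=\lceil n/L^6\rceil,\qquad\eta_c(m)=m^{-\gamma_c}\log^2n,\qquad\lambda_c=nk^{-\beta_c}\log n,
\]
\[
\nu=(\beta_1-1)/4,\qquad a=40+2\beta_1/\nu,\qquad\rho_1=1/L,\qquad\rho_2=\rho_1^a,\qquad\theta=\rho_2^a .
\]
Fix a maximal $\theta$-separated subset $\mathcal N$ of the compact set $\mathcal K=\{x\in\ell^2:\sum_jj^{2\nu}x_j^2\le L^2\}$. A finite sequence in $\mathcal N$ is \emph{$\kappa$-spread} if, for $\rho\in\{\rho_1,\rho_2\}$ and all $z,z'\in\mathcal N$ with $\|z-z'\|\ge\rho$, at most a proportion $\kappa$ of its terms $y$ satisfy
\begin{equation}\label{slab}
\big|\|z-y\|-\|z'-y\|\big|\le10\rho^a .
\end{equation}
Let $J=I-\mathbf 1\mathbf 1^\top/n$. We call an arrangement $M$ \emph{regular} if the following conditions hold.
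\begin{itemize}
\item[(R1)] For each $c$ there are $t\in[0,1]$ and $w_1,\dots,w_n\in\R^k$, of norm at most $n$, such that $|M_c(uv)-\|w_u-w_v\|^2-t|\le\eta_c(k)$ for all $uv\in\mathcal E$.
\item[(R2)] There is an $L^{-30}$-spread sequence $y_1,\dots,y_n$ in $\mathcal N$ with $|\sqrt{M_1(uv)}-\|y_u-y_v\||\le2\theta$ for all $uv\in\mathcal E$.
\item[(R3)] For each $c$, the matrix $K=-\frac12JM_cJ$ is positive semidefinite. The matrix $S=\lambda_c(K+\lambda_cI)^{-1}J$ satisfies $|S_{uv}|\le n^{-1/2}\log n$ for $u\ne v$, and $x^\top(I-S)x\le\|x\|^2/12$ for every $x\in\R^n$ with at most $n/\log^3n$ nonzero entries.
\end{itemize}
These are closed conditions on $M$, invariant under relabelling of the vertices. They involve only $n$, $\varepsilon$ and the exponents $\beta_c$. In the rest of this section, $\varepsilon$ is smaller than a positive constant that depends only on these exponents.

\subsection{Asymptotic results on reconstruction}

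The first lemma says that the search does not miss the true arrangement. It needs assumptions on the marginals only.

\begin{lem}\label{true}
If $P\in\mathcal Q$, then $D$ is regular whp.
\end{lem}

The next two lemmas say that the search finds little else. The first is a rough bound, and the second improves it to the optimal exponent.

\begin{lem}\label{rough}
If $\gamma>2$ and $P\in\mathcal P$, then whp every regular arrangement satisfies $\err(M)\le Cn^2/L$, where $C$ is a constant.
\end{lem}

\begin{lem}\label{fine}
If $\gamma>2$ and $P\in\mathcal P$, then whp every regular arrangement satisfies $\err(M)\le n^{4-\gamma}L^{C_0}$, where $C_0=1+6\sum_c\beta_c$.
\end{lem}

\begin{thm}\label{upper}
Let $\gamma>2$ and $\delta>0$. There is a reconstruction, depending only on $n$, $\delta$ and the exponents $\beta_c$, such that for every $P\in\mathcal P$,
\[
\err(\widehat D)\le n^{4-\gamma+\delta}\quad\text{whp}.
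\]
In particular, one can achieve $\err(\widehat D)/N\to0$ in probability if $\gamma>2$, and $\err(\widehat D)=0$ whp if $\gamma>4$.
\end{thm}

Both thresholds, and the exponent between them, are optimal.

\begin{thm}\label{lower}
Let $\widehat D$ be any reconstruction. It may depend on $P$.
\begin{itemize}
\item[(a)] If $\gamma<2$ and $P\in\mathcal P$, then $\err(\widehat D)/N\to1$ in probability.
\item[(b)] If $2\le\gamma<4$ and $P=\Gamma$, then $\err(\widehat D)\ge n^{4-\gamma-\delta}$ whp, for every $\delta>0$.
\end{itemize}
\end{thm}

\begin{remark}
The following heuristic explains the thresholds. The other entries of $D$ predict $D_c(ij)$ to within about $n^{-\gamma_c}$, so they confine $D(ij)$ to a box of volume $n^{-\gamma}$. A typical box contains no other value when $Nn^{-\gamma}\to0$, and no box does when $N^2n^{-\gamma}\to0$. This argument considers only local changes of $D$. The main difficulty is to exclude distant arrangements, since there are $N!$ arrangements in all.
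\end{remark}

\subsection{A test and its consistency}

Let $q=2$, so that $\gamma=\beta_1+\beta_2-1$. The alternatives set aside in \cite[Remark 3]{KF} do occur in our classes (see \cite{RR} for related questions about real variables).

\begin{Proposition}\label{blind}
For any $\Gamma_1,\Gamma_2$ there is $P\in\mathcal P$ under which $X$ and $Y$ are dependent, $\|X_1-X_2\|$ and $\|Y_1-Y_2\|$ are independent, and $T_n$ is bounded in probability.
\end{Proposition}

For an arrangement $M$, let $A_c$ be the $n\times n$ matrix with entries $e^{-M_c(uv)}$, and define
\[
\HS(M)=n^{-2}\tr(JA_1JA_2),\qquad T_n^*=\max\{\HS(M):\ M\text{ is a regular arrangement}\},
\]
with $T_n^*=0$ if there is no regular arrangement. Thus $\HS(D)$ is the HSIC statistic with Gaussian kernels, while $T_n^*$ is a function of $RR_n^{X,Y}$.

\begin{thm}\label{test}
Let $\beta_1+\beta_2>3$, and reject $H_0$ when $T_n^*>1/\log n$. For every $P\in\mathcal Q$, the probability of rejection tends to $0$ if $X$ and $Y$ are independent, and to $1$ if they are not.
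\end{thm}

\begin{remark}
Under the law of Proposition \ref{blind}, $RR_n^{X,Y}$ has the same limit as under the product of the marginals. The test therefore uses information that is present in the empirical recurrence rate and absent from its limit.
\end{remark}

\subsection{Contiguous alternatives}

With more smoothness, the reduction to recurrence rates costs no local power either.

\begin{corollary}\label{contiguous}
Let $q=2$, let $P\in\mathcal Q$ be a product law, and let $P_n^{\otimes n}$ be contiguous with respect to $P^{\otimes n}$. The following hold under both $P$ and $P_n$.
\begin{itemize}
\item[(a)] If $\gamma>3$, then $nT_n^*-n\HS(D)\to0$ in probability.
\item[(b)] If $\gamma>4$, there is a reconstruction such that, whp, $\Phi(\widehat D)=\Phi(D)$ for all functions $\Phi$ of the distance matrices that do not depend on the order of the sample.
\end{itemize}
\end{corollary}

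Part (b) applies to the statistics of \cite{Gretton,Heller,Szekely} and to their permutation $p$-values.

\section{$X$ and $Y$ are time series}

Fractional Brownian motion with Hurst parameter $H\in(0,1)$, viewed in $L^2[0,1]$, has covariance eigenvalues of order $j^{-2H-1}$ (Bronski \cite{Bronski}; see also \cite[Theorem 2.1]{CK}). Hence $\gamma=2H+1/2$ for one process, and $\gamma=2(H_X+H_Y)+1$ for two. Table \ref{t1} follows from Theorems \ref{upper} and \ref{lower}.

\begin{table}[ht]
\caption{Optimal number of misplaced distances for independent fractional Brownian motions.}\label{t1}
\centering
\begin{tabular}{|l|l|l|}
\hline
Data & Hurst parameters & Optimal error (whp)\\\hline
$RR_n^X$ & $H_X<3/4$ & $(1-o(1))N$\\
$RR_n^X$ & $H_X>3/4$ & $n^{7/2-2H_X+o(1)}$\\\hline
$RR_n^{X,Y}$ & $H_X+H_Y<1/2$ & $(1-o(1))N$\\
$RR_n^{X,Y}$ & $1/2<H_X+H_Y<3/2$ & $n^{3-2(H_X+H_Y)+o(1)}$\\
$RR_n^{X,Y}$ & $H_X+H_Y>3/2$ & $0$\\\hline
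\end{tabular}
\end{table}

For two independent Brownian motions, neither marginal recurrence rate allows a positive proportion of the distances to be placed. The joint recurrence rate places all but $n^{1+o(1)}$ of them. By Theorem \ref{test}, it also detects every dependent coupling of two Brownian motions.

\section{Conclusions}

For Gaussian functional data with polynomially decaying eigenvalues, one exponent $\gamma$ determines how many labels can be recovered from the recurrence rates, with transitions at $\gamma=2$ and $\gamma=4$. For $\gamma>2$ and laws in $\mathcal Q$, the gap in the consistency theorem of \cite{KF} comes from the statistic and not from the recurrence rates. Three questions remain open. We have not decided whether almost exact recovery is possible at $\gamma=2$, or exact recovery at $\gamma=4$. Theorem \ref{lower} concerns reconstruction, and does not exclude a consistent test when $\gamma<2$. Finally, we do not know whether the search can be done in polynomial time.

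\section{Proofs}

Throughout, $n$ is large. The positive constants $C,c_0$ may change from line to line, and may depend on $\Gamma$, $\varepsilon$ and the density bound. We omit the index $c$ when one component is considered, and write $\Sigma$ for its Gaussian covariance. We denote by $\Pi_m$ the projection on the first $m$ coordinates, and by $\PP_0$ the probability when $P=\Gamma$. An event that involves $r$ observations satisfies $\PP\le C^r\PP_0$ if $P\in\mathcal P$. The same holds for $P\in\mathcal Q$ if the event involves only one component.

We use the following standard facts.
\begin{itemize}
\item[(F1)] If $W$ is Gaussian, with any mean, and the second eigenvalue of its covariance is at least $\tau$, then $\|W\|^2$ has density at most $1/(2\tau)$. (Condition on all but two coordinates. The planar annulus $t\le\|x\|^2\le t+h$ has area $\pi h$.)
\item[(F2)] An $r\times m$ standard Gaussian matrix, $r\le m$, has least singular value at least $\sqrt m-\sqrt r-t$, except with probability $e^{-t^2/2}$ \cite{Gordon,Vershynin}.
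\item[(F3)] A matrix with $r$ independent $N(0,\Sigma)$ rows has operator norm at most $\sqrt{\tr\Sigma}+\|\Sigma\|^{1/2}(\sqrt r+t)$, except with probability $e^{-t^2/2}$. This is Chevet's inequality in the form of \cite{Gordon}, with Gaussian concentration.
\item[(F4)] For $r\ge d$ i.i.d.\ vectors in $\R^d$ with bounded sub-Gaussian norm, the empirical second moment matrix is within $C\sqrt{d/r}$ of its mean in operator norm, except with probability $2e^{-d}$ \cite[Remark 5.40]{Vershynin}.
\end{itemize}
By (F1), if $P\in\mathcal P$, then for all $z^c$ and all Borel $B\subset\R^q$,
\begin{equation}\label{one}
\PP\big((\|Z^c-z^c\|^2)_c\in B\big)\le C\vol(B),
\end{equation}
and the same holds with $\Pi_kZ^c$ in place of $Z^c$. Any fixed number $d$ of coordinates have a bounded density, so
\begin{equation}\label{ball}
\PP(\|Z^c-z\|\le\rho)\le C_d\,\rho^d\qquad\text{for all }z,\ \rho,\ d.
\end{equation}
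Define $D^{(m)}_c(ij)=\|\Pi_m(Z_i^c-Z_j^c)\|^2+2\sum_{l>m}\tau_{c,l}$. Under $\PP_0$, the difference $D_c(ij)-D_c^{(m)}(ij)$ has the law of $2\sum_{l>m}\tau_{c,l}(\xi_l^2-1)$, with $\xi_l$ i.i.d.\ standard normal. Its subexponential norm is $O(m^{-\gamma_c})$. Hence, for $P\in\mathcal Q$ and any sequence $m=m(n)$, whp
\begin{equation}\label{trunc}
\|Z_i^c\|\le\log n,\qquad|D_c(ij)-D_c^{(m)}(ij)|\le\eta_c(m)\qquad\text{for all }i\ne j\text{ and }c.
\end{equation}

\begin{proof}[Proof of Lemma \ref{true}]
Condition (R1) follows from \eqref{trunc} with $m=k$.

\emph{Condition (R2).} Write $x_i=Z_i^1$. Since $\sum j^{2\nu}\tau_j<\infty$, Gaussian concentration shows that whp all $x_i$ lie in $\mathcal K$. Let $\bar x_i$ be a nearest point of $\mathcal N$, so that $\|x_i-\bar x_i\|\le\theta$. We show that $(\bar x_i)$ is $L^{-30}$-spread.

A difference $h$ of two points of $\mathcal K$ satisfies $\|h-\Pi_rh\|\le2Lr^{-\nu}$. Taking $r=\lceil(4L/\theta)^{1/\nu}\rceil$ and comparing volumes in $\R^r$, we get
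\begin{equation}\label{net}
|\mathcal N|\le(5L/\theta)^r\le\exp(L^b),\qquad b=1+(a^2+1)/\nu .
\end{equation}
Now let $\rho\in\{\rho_1,\rho_2\}$ and $h=z-z'$, where $z,z'\in\mathcal N$ and $\|h\|\ge\rho$. With $r=\lceil\rho^{-3/\nu}\rceil$ we have $\|\Pi_rh\|\ge\rho/2$, so $\langle\Sigma h,h\rangle\ge c_0\rho^{2+3\beta_1/\nu}$. If $x_i\in\mathcal K$ and $\bar x_i$ satisfies \eqref{slab}, then $\langle h,x_i\rangle$ lies in a fixed interval of length $CL\rho^a$. By the choice of $a$, this has probability at most $CL^{-38}$. The probability that it happens for $nL^{-30}$ indices is then at most $2^{-nL^{-30}}$. A union bound with \eqref{net} proves (R2), with $y_i=\bar x_i$.

\emph{Condition (R3).} Fix $c$ and write $x_i=Z_i^c$. Apply (F3) with $t$ a large multiple of $\sqrt n$, which absorbs the factor $C^n$. Whp,
\begin{equation}\label{tail}
\text{the Gram matrix of }(x_i-\Pi_kx_i)_{i\le n}\text{ has norm at most }Cnk^{-\beta}\le\lambda .
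\end{equation}
On $\R\oplus\ell^2$ put $\phi_i=(1,x_i)$, $A=\sum_i\phi_i\otimes\phi_i+(0\oplus\lambda I)$ and $A_{-i}=A-\phi_i\otimes\phi_i$. The matrix $H=I-S$ is the hat matrix of ridge regression with an unpenalized intercept, that is, $H_{ij}=\langle\phi_i,A^{-1}\phi_j\rangle$.

Consider the vector formed by $1$ and the first $k$ coordinates of $x_i$, the $j$-th divided by $\sqrt{\tau_j}$. By domination it has bounded sub-Gaussian norm, and each of its unit linear forms lies in $[-u,u]$ with probability at most $Cu$. So its second moment matrix is at least $c_0I$. By (F4) and \eqref{tail}, whp, for all $i$ and all $g=(t,z)$,
\[
c_0n\Big(t^2+\sum_{j\le k}\tau_jz_j^2\Big)\le\sum_{l\ne i}(t+\langle z,\Pi_kx_l\rangle)^2\le2\langle A_{-i}g,g\rangle .
\]
Since $n\tau_k\le\lambda\le n$, it follows that
\begin{equation}\label{Alow}
A\succeq A_{-i}\succeq c_0\big(n\oplus(n\Sigma+\lambda I)\big).
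\end{equation}

For $j\ne i$, the vector $g=(t,z)=A_{-i}^{-1}\phi_j$ is independent of $x_i$. The Sherman--Morrison formula gives $|H_{ij}|\le|\langle\phi_i,g\rangle|$. Also $\langle A_{-i}g,g\rangle\le1$, because $A_{-i}\succeq\phi_j\otimes\phi_j$. So \eqref{Alow} gives $t^2+\langle\Sigma z,z\rangle\le C/n$. By a Gaussian tail bound, whp $|H_{ij}|\le n^{-1/2}\log n$ for all $i\ne j$.

Finally, \eqref{Alow} gives, for $v\in\R^n$,
\[
v^\top Hv\le\frac Cn\Big(\sum_iv_i\Big)^2+C\Big\|\sum_iv_i(n\Sigma+\lambda I)^{-1/2}x_i\Big\|^2 .
\]
The operator $\Sigma(n\Sigma+\lambda I)^{-1}$ has norm at most $1/n$ and trace $O(k/n)$. Apply (F3) with $t^2=n/\log n$ to each set of $r=\lfloor n/\log^3n\rfloor$ observations. The total failure probability is at most $(Cn)^re^{-t^2/2}\to0$. Thus whp $v^\top Hv\le C\|v\|^2/\log n$ for every $v$ with at most $r$ nonzero entries.
\end{proof}

We next prove two auxiliary lemmas, which serve for both the upper and the lower bounds. Boxes always have sides parallel to the axes.

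\begin{lem}\label{boxes}
Let $P\in\mathcal P$, and let $h_c\ge n^{-C}$ satisfy $\prod_ch_c\le n^{-2-\varepsilon}$. There is a constant $C_1$ such that, whp, every box with sides $h_c$ contains at most $C_1$ of the values $D(e)$.
\end{lem}

\begin{proof}
By \eqref{trunc}, it suffices to consider the $n^{O(1)}$ cells of a grid with these sides that meet $[0,n]^q$. A graph with $r^2$ edges contains a forest with $r$ edges. Reveal the vertices of a forest from the roots outwards. By \eqref{one}, all its values fall in a given cell with probability at most $(Cn^{-2-\varepsilon})^r$. There are at most $n^{2r}$ such forests, so a large constant $r$ suffices.
\end{proof}

A graph is \emph{$\Delta$-degenerate} if its vertices can be ordered so that each has at most $\Delta$ earlier neighbours. Let $\mathcal F_\ell$ be the $\sigma$-field generated by all the $\Pi_\ell Z_i^c$.

\begin{lem}\label{density}
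Let $\Delta\ge1$ and $\Delta\log^2n\le\ell\le n^2$. There is an event $\Omega$, holding whp for every $P\in\mathcal P$, such that for every $\Delta$-degenerate $F\subset\mathcal E$ and every Borel $B\subset(\R^q)^F$,
\[
\PP_0\big(\Omega,\ (D(e))_{e\in F}\in B\mid\mathcal F_\ell\big)\le n^{Cn}(C\ell^\gamma)^{|F|}\vol(B).
\]
\end{lem}

\begin{proof}
Let $\Omega$ be the event that all $\|Z_i^c\|^2\le n$ and that, for each $c$ and each set of at most $\Delta$ observations, the matrix of their standardized coordinates $\ell+1,\dots,2\ell$ has least singular value at least $\sqrt\ell/2$. By (F2), it fails with probability at most $o(1)+(Cn)^\Delta e^{-\ell/32}\to0$.

Under $\PP_0$ the components are independent, so fix one. The vectors $W_i=Z_i^c-\Pi_\ell Z_i^c$ are independent of $\mathcal F_\ell$. Reveal them in the order given by degeneracy. Given the past, the inner products of $W_i$ with its $d_i\le\Delta$ earlier neighbours form a Gaussian vector. If these neighbours satisfy the singular value condition, its covariance is at least $\tau_{2\ell}^2\ell I/4$, so its density is at most $(C\ell^{\gamma_c})^{d_i}$.

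Given these inner products too, $W_i$ is Gaussian, and its covariance has been changed by an operator of rank at most $\Delta$. By interlacing, the second eigenvalue is at least $\tau_{\ell+\Delta+2}\ge\tau_{2\ell}$. By (F1), $\|W_i\|^2$ has conditional density at most $n^C$.

Therefore the law of $\big((\langle W_i,W_j\rangle)_{ij\in F},(\|W_i\|^2)_i\big)$, restricted to $\Omega$, has density at most $n^{Cn}(C\ell^{\gamma_c})^{|F|}$. For fixed norms and fixed $\mathcal F_\ell$, the value $D_c(ij)$ is a translate of $-2\langle W_i,W_j\rangle$. Integrating the squared norms over $[0,n]$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{rough}]
When $\pi(uv)=ij$, we call $u,v$ \emph{labels} and $i,j$ \emph{observations}. Put
\[
p=L^{-4},\qquad\Delta=\lceil7p^2n\rceil,\qquad\ell=\lceil n/L^7\rceil,\qquad f=\lceil n^2/(4L^9)\rceil .
\]

\emph{Step 1. Whp there is no regular $D\circ\pi$ together with a set $F$ of $f$ edges, on at most $2pn$ labels, such that $\pi(F)$ is $\Delta$-degenerate.}

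Given such $\pi$ and $F$, round the parameters in (R1) to multiples of $n^{-C}$. This produces a \emph{template} $(F,T)$, where $T:F\to\R^q$ and $|D_c(\pi e)-T_c(e)|\le2\eta_c(k)$ on $F$. We count the choices of the labels, of $F$ and of the rounded parameters. Since $n+pnk\log n=o(f)$, all templates belong to a deterministic family of size at most
\[
2^n\,(Cp^2n^2/f)^f\,n^{Cpnk}\le(CL)^f .
\]
A \emph{candidate} for $(F,T)$ is an injection $\psi:F\to\mathcal E$ with $\Delta$-degenerate image such that $|D_c^{(\ell)}(\psi e)-T_c(e)|\le3\eta_c(\ell)$ for all $e\in F$ and all $c$. The set of candidates is $\mathcal F_\ell$-measurable. By \eqref{trunc}, it contains the restriction of $\pi$ to $F$.

Let $\Omega_0\in\mathcal F_\ell$ be the event that each box with sides $6\eta_c(\ell)$ contains at most $C_1$ values of $D^{(\ell)}$. Since $\gamma>2$ and $\varepsilon$ is small, $\prod_c8\eta_c(\ell)\le n^{-2-\varepsilon}$. So $\Omega_0$ holds whp, by Lemma \ref{boxes} and \eqref{trunc}. On $\Omega_0$, each template has at most $C_1^f$ candidates.

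Apply Lemma \ref{density} to each candidate. The $\PP_0$-probability that $\Omega\cap\Omega_0$ holds and some candidate satisfies $|D_c(\psi e)-T_c(e)|\le2\eta_c(k)$ for all $e$ and $c$ is at most
\[
n^{Cn}\Big(CL\,\ell^\gamma\prod_c\eta_c(k)\Big)^f\le n^{Cn}\big(CL^{1-\gamma}\log^{2q}n\big)^f\le n^{Cn}L^{-f}.
\]
This still tends to zero after multiplication by $C^n$, which proves Step 1.

\emph{Step 2. Links.} Let $D\circ\pi$ be regular. Call $(u,i)$ a \emph{link} if $i\in\pi(uv)$ for at least $pn$ labels $v$, and let $\Lambda$ be the set of links. Every edge has two endpoints, so each label and each observation belongs to at most $2L^4$ links. Call $uv$ \emph{loose} if some endpoint $i(uv)$ of $\pi(uv)$ is linked to neither $u$ nor $v$. We claim that fewer than $n^2/L$ edges are loose.

Suppose not. Retain each label independently with probability $p$, and retain an edge when both its labels are retained. Given that a loose edge $uv$ is retained, the expected number of other retained edges whose image contains $i(uv)$ is at most $2pn\cdot p+np^2=3p^2n$. Let $F$ consist of the retained loose edges for which this number is at most $6p^2n$. By Markov's inequality, $\mathbb E|F|\ge p^2n^2/(2L)$. More than $2pn$ labels are retained with probability at most $e^{-pn/3}$. So some outcome has at most $2pn$ labels and $|F|\ge f$. Every edge of $\pi(F)$ has an endpoint of degree at most $\Delta$ in $\pi(F)$. Ordering the vertices by decreasing degree shows that $\pi(F)$ is $\Delta$-degenerate, contrary to Step 1.

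At most $4nL^8\le n^2/L$ pairs of observations are linked to a common label. Hence all but $2n^2/L$ edges $uv$ satisfy
\begin{equation}\label{straight}
\pi(uv)=ij\quad\text{for some links }(u,i),\ (v,j).
\end{equation}
Call two links as in \eqref{straight} \emph{adjacent}, and call a link \emph{strong} if it is adjacent to at least $n/L^5$ links. Since $|\Lambda|\le2nL^4$, all but $4n^2/L$ edges satisfy \eqref{straight} with two strong links. It remains to show that few labels have more than one strong link.

\emph{Step 3. Frames.} Put $\alpha=1/(4L^9)$ and $m=\lceil L^{b+37}\rceil$. A \emph{frame} is a pair of $(\alpha^2/2)$-spread sequences $(y^{(t)})_{t\le m}$, $(x^{(t)})_{t\le m}$ in $\mathcal N$. Given a frame and $y,x\in\mathcal N$, write $y\sim x$ if
\begin{equation}\label{agree}
\big|\|y-y^{(t)}\|-\|x-x^{(t)}\|\big|\le4\theta
\end{equation}
for at least $\alpha m$ indices $t$. Call $x,x'\in\mathcal N$ \emph{partners} if $y\sim x$ and $y\sim x'$ for some $y\in\mathcal N$.

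We use the counting argument behind Johnson's bound for codes \cite{Johnson}. A family of subsets of $\{1,\dots,m\}$ with sizes at least $\alpha m$ and pairwise intersections at most $\alpha^2m/2$ has at most $2/\alpha$ members. Indeed, if the sizes add up to $sm$, the Cauchy--Schwarz inequality gives $s^2\le s+s^2/2$, so $s\le2$.

Fix $x$. Suppose that $y\sim x$, $y'\sim x$ and $\|y-y'\|\ge\rho_2$. At the indices where both satisfy \eqref{agree}, their distances to $y^{(t)}$ differ by at most $8\theta\le10\rho_2^a$. There are at most $\alpha^2m/2$ such indices. Thus $\{y:y\sim x\}$ is covered by $2/\alpha$ balls of radius $\rho_2$.

Let $y_0$ be the centre of one of these balls. If $y\sim x'$ for some $y$ in the ball, then $(y_0,x')$ satisfies \eqref{agree} with $5\rho_2$ in place of $4\theta$, for at least $\alpha m$ indices. Since $10\rho_2=10\rho_1^a$, the same argument covers these points $x'$ by $2/\alpha$ balls of radius $\rho_1$. So the partners of $x$ lie in $4/\alpha^2$ balls of radius $1/L$.

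Recall the rounded observations $\bar x_i$ from the proof of Lemma \ref{true}. By \eqref{ball} with a large $d$, for $i\ne i'$ the probability that $x_i,x_{i'}\in\mathcal K$ and $\bar x_i,\bar x_{i'}$ are partners is at most $n^{-3}$. The probability that there are $r=\lceil L^{2b+37}\rceil$ disjoint such pairs is at most $n^{-r}$. By \eqref{net} there are at most $e^{3r}$ frames. Therefore, whp, \emph{for every frame some set of at most $2r$ observations meets all pairs $\{i,i'\}$ for which $\bar x_i,\bar x_{i'}$ are partners.}

\emph{Step 4. Conclusion.} Let $(y_u)$ be given by (R2) for $D\circ\pi$, and recall that $(\bar x_i)$ is also $L^{-30}$-spread. Choose $m$ links $(v_t,j_t)$ independently and uniformly from $\Lambda$, and put $y^{(t)}=y_{v_t}$, $x^{(t)}=\bar x_{j_t}$.

A strong link is adjacent to a proportion at least $2\alpha$ of $\Lambda$. Strong links exist, so $|\Lambda|\ge n/L^5$. Hence, on either side, each condition \eqref{slab} holds for a proportion at most $2L^{-21}\le\alpha^2/4$ of $\Lambda$. By Hoeffding's inequality, each of these proportions is reproduced by the chosen links to within $\alpha^2/4$, except with probability $2\exp(-c_0L^{b+1})$. By \eqref{net}, some choice yields a frame in which every strong link is adjacent to at least $\alpha m$ of the chosen links.

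If $(u,i)$ and $(v,j)$ are adjacent, then $|\|y_u-y_v\|-\|\bar x_i-\bar x_j\||\le4\theta$. So in this frame $y_u\sim\bar x_i$ for every strong link $(u,i)$. If $u$ has two strong links $(u,i)$ and $(u,i')$, then $\bar x_i$ and $\bar x_{i'}$ are partners. By Step 3, at most $4rL^4\le n/L$ labels have two strong links.

Let $\sigma(u)=i$ if $(u,i)$ is the only strong link of $u$, and define $\sigma$ arbitrarily otherwise. Then $\pi(uv)=\sigma(u)\sigma(v)$ for all but $5n^2/L$ edges. Since $\pi$ is injective, the range of $\sigma$ spans at least $N-5n^2/L$ edges, so it misses at most $Cn/L$ vertices. Changing that many values makes $\sigma$ a permutation, and $\err(M)\le Cn^2/L$.
\end{proof}

To refine this bound we need to identify single rows. Put $p_j^c=\Pi_kZ_j^c$ and
\begin{equation}\label{h}
h_c=\lambda_cn^{-1/2}\log^4n\le n^{-\gamma_c}L^{6\beta_c}\log^5n ,
\end{equation}
and note that $\eta_c(k)\le h_c/2$. Given $z^c\in\R^k$ and $t^c\in\R$, say that an edge $e$ \emph{fits} a vertex $j$ if
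\[
\big|D_c(e)-\|z^c-p_j^c\|^2-t^c\big|\le h_c\qquad\text{for all }c.
\]

\begin{lem}\label{row}
Let $\gamma>2$ and $P\in\mathcal P$. Whp, for all $(z^c,t^c)_c$ with $\|z^c\|\le n$, there is an index $i$ such that at most $n/\log^4n$ vertices $j$ are fitted by an edge other than $ij$.
\end{lem}

\begin{proof}
By \eqref{trunc}, only $|t^c|\le n^3$ matters. After rounding, it suffices to treat $n^{Ck}$ deterministic choices of $(z^c,t^c)_c$, with tolerance $2h_c$. Put $r=\lceil n/\log^5n\rceil$, so that $\binom nr\le(3\log^5n)^r$ and $n^{Ck}L^{-r}\to0$. Write $\|x\|_*^2=\langle\Sigma x,x\rangle$, and call $i$ \emph{$c$-close} if $\|z^c-p_i^c\|_*<1/L$. As in \eqref{ball}, whp $\|p_i^c-p_{i'}^c\|_*\ge2/L$ for all $i\ne i'$. So for each $c$ at most one index is $c$-close. For a fixed choice, we show that each of three events has probability at most $L^{-r}$ on \eqref{trunc}.

(i) \emph{There are $5r$ vertices $j$ fitted by edges $e_j\not\ni j$.} On these vertices, join $j$ to the endpoints of $e_j$. The average degree is at most $4$, so by Tur\'an's theorem there is an independent set $U$ of size $r$. The edges $e_j$, $j\in U$, avoid $U$. Fix $U$ and these edges, condition on the observations outside $U$, and use \eqref{one}. The total probability is at most $\binom nr(Cn^2\prod_ch_c)^r\le L^{-r}$, because $\gamma>2$.

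(ii) \emph{There are $3r$ vertices $j$ fitted by edges $i_jj$, where $i_j$ is $c$-close for no $c$.} In the same way we find a set $U$ of $r$ such vertices with $i_j\notin U$ for $j\in U$. Replace $D$ by $D^{(k)}$, using \eqref{trunc}. The term $\|p_j^c\|^2$ cancels, and the fit confines $\langle z^c-p_{i_j}^c,p_j^c\rangle$ to an interval of length $3h_c$ determined by the observations outside $U$. The total probability is at most $\binom nr(Cn\prod_cLh_c)^r\le L^{-r}$.

(iii) \emph{For some $i$ that is not $1$-close, $r$ vertices $j$ are fitted by $ij$.} Condition on $Z_i$ and use the first component as in (ii). The probability is at most $n\binom nr(CLh_1)^r\le L^{-r}$.

Outside these events, take for $i$ the $1$-close index, or any index if there is none. At most $(8+q)r\le n/\log^4n$ vertices are exceptional.
\end{proof}

\begin{proof}[Proof of Lemma \ref{fine}]
The argument uses the principle that a sparse matrix cannot be close to an incoherent matrix of low rank (see \cite{CSPW}). Here we apply it through a resolvent identity.

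Call $e$ \emph{tied} if some $e'\ne e$ satisfies $|D_c(e)-D_c(e')|\le h_c$ for all $c$. By \eqref{one} and Markov's inequality, whp
\begin{equation}\label{ties}
\text{at most }n^4(\log n)\prod_ch_c\text{ edges are tied.}
\end{equation}
Assume \eqref{trunc} for $m=k$, \eqref{tail}, \eqref{ties} and the conclusions of Lemmas \ref{true}, \ref{rough} and \ref{row}. The rest of the proof is deterministic.

Let $M=D\circ\pi$ be regular. Relabel it so that the identity attains the minimum in $\err(M)$, and call $e$ \emph{wrong} if $\pi e\ne e$. Let $B$ be the set of vertices with more than $n/\log^3n$ wrong edges, and let $V$ be its complement. Let $w$ be the number of wrong edges inside $V$. Then $\err(M)\le w+n|B|$, and Lemma \ref{rough} gives $|B|\le Cn\log^3n/L$.

Fix $c$. Let $E=M_c-D_c$, and let $E_0$ be $E$ with the rows and columns in $B$ set to zero. Let $K,S$ and $K',S'$ be the matrices of (R3) for $D$ and $M$. Since $K'-K=-\frac12JEJ$, the resolvent identity gives
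\begin{equation}\label{resolvent}
SES'=2\lambda(S'-S)=:R .
\end{equation}
We have $0\preceq S,S'\preceq I$, so $\|R\|\le2\lambda$. By (R3), $|R_{uv}|\le4\lambda n^{-1/2}\log n$ for $u\ne v$.

We eliminate $B$ by a Schur complement. By (R3), $S_{BB}\succeq I/2$. Extend $S_{BB}^{-1}$ by zeros to an $n\times n$ matrix, and put $Q=I-S_{BB}^{-1}S$. Then $\|Q\|\le3$, and $I-Q$ has rank at most $|B|$. The symmetric matrix $\widetilde S=SQ$ vanishes outside $V\times V$. There it equals $I-\widetilde H$, where, with $H=I-S$,
\[
\widetilde H=H_{VV}+H_{VB}S_{BB}^{-1}H_{BV}\succeq0 .
\]
Each column $x$ of $E_0$ is sparse enough for (R3). As $H^2\preceq H$, we get $x^\top\widetilde Hx\le3x^\top Hx\le\|x\|^2/4$. The same statements hold for the primed matrices. Since $\tr(E_0\widetilde HE_0\widetilde H')\ge0$, identity \eqref{resolvent} gives, for the Frobenius norm,
\[
\tfrac12\|E_0\|_F^2\le\tr(E_0\widetilde SE_0\widetilde S')=\tr(E_0\widetilde SE\widetilde S')=\tr(E_0Q^\top RQ').
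\]
The matrix $E_0$ has at most $2w$ nonzero entries, all off the diagonal. The matrix $Q^\top RQ'-R$ has rank at most $2|B|$ and norm at most $20\lambda$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{key}
\|E_0\|_F\le C\lambda\Big(\sqrt{w/n}\,\log n+\sqrt{|B|}\Big).
\end{equation}

\emph{Case 1: $w\ge n|B|$.} By \eqref{key}, $\|E_0\|_F^2\le Cwh_c^2/\log^6n$ for each $c$. So at least half of the $w$ wrong edges in $V$ satisfy $|D_c(\pi e)-D_c(e)|\le h_c$ for all $c$, and these edges are tied. By \eqref{h} and \eqref{ties}, $\err(M)\le2w\le n^{4-\gamma}L^{C_0}$.

\emph{Case 2: $w<n|B|$.} We derive a contradiction. Now $\|E_0\|_F^2\le C\lambda^2|B|\log^2n$. For $u\in B$ and the basis vector $e_u$, write
\[
S'(S'_{BB})^{-1}e_u=e_u+g_u,\qquad g_u\text{ supported on }V.
\]
The matrix with columns $g_u$ has norm at most $2$, so $\sum_{u\in B}\|E_0g_u\|^2\le4\|E_0\|_F^2$. Thus one $u\in B$ satisfies $\|E_0g_u\|\le C\lambda\log n$ in every component.

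Put $v=E(e_u+g_u)$ and $g=Sv/\lambda$. By \eqref{resolvent}, $\|g\|\le4$. Moreover $Jg=g$ and $Jv=Kg+\lambda g$. The matrix $K$ is the centered Gram matrix of the observations. Split the Gram matrix at coordinate $k$ and use \eqref{tail}. This gives, for some $t$,
\[
v_j=t+\langle\zeta,p_j^c\rangle+r_j,\qquad\zeta=\sum_i(g)_i\,p_i^c,\qquad\|r\|\le8\lambda .
\]
For $j\in V$ we have $M_c(uj)=D_c(uj)+v_j-(E_0g_u)_j$. At most $Cn/\log^6n$ entries of $r-E_0g_u$ exceed $h_c/2$ in absolute value. Replace $D_c(uj)$ by $D_c^{(k)}(uj)$ and complete the square with $z^c=p_u^c-\zeta/2$, which has norm at most $n$. For suitable $t^c$, the edge $\pi(uj)$ fits $j$ for all but $n/\log^4n$ vertices $j$. By Lemma \ref{row}, there is an $i$ such that
\[
\pi(uj)=ij\qquad\text{for all but }2n/\log^4n\text{ vertices }j.
\]
If $i=u$, this contradicts $u\in B$. If $i\ne u$, then both $uj$ and $ij$ are wrong for these $j$, the latter because $\pi$ is injective. Replacing the identity by the transposition of $u$ and $i$ then corrects $n-o(n)$ edges and spoils $o(n)$. This contradicts the optimality of the identity.
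\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Take $\varepsilon$ small, with $C_0\varepsilon\le\delta$. Let $\widehat D$ be the lexicographically first regular arrangement, or the first arrangement if none is regular. Apply Lemmas \ref{true} and \ref{fine}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Say that $ij$ is \emph{right under $\sigma$} if $\widehat D(\sigma(i)\sigma(j))=D(ij)$, and that it is an error otherwise.

(a) Fix $\alpha\in(0,1)$, and put $f=\lceil\alpha N\rceil$, $m=\lceil n/\log^2n\rceil$ and $\ell=\lceil n\log^2n\rceil$. Divide $\R^q$ into cells with sides $\eta_c(m)$, and keep the $R=n^{\gamma+o(1)}$ cells that meet $[0,4\log^2n]^q$. Call a product of $N$ such cells a \emph{block}. By \eqref{trunc} and rounding of the first $m$ coordinates, whp $D$ lies in one of at most $n^{Cnm}5^{qN}\le C^N$ deterministic blocks.

Fix a block, a permutation $\sigma$ and a set $F$ of $f$ edges. Suppose that the block assigns $n_s$ edges to the cell $s$, and that $f_s$ of them lie in $F$. Permuting the values within cells preserves volume and does not change $\widehat D$. So the proportion of the block on which every edge of $F$ is right under $\sigma$ is at most
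\[
\prod_s\frac{(n_s-f_s)!}{n_s!}\le\prod_s\frac1{f_s!}\le\frac{R^f}{f!}=n^{-(2-\gamma+o(1))f}.
\]
Apply Lemma \ref{density} to the complete graph, with $\Delta=n$. Summing over the blocks, $\sigma$ and $F$,
\[
\PP\big(\err(\widehat D)\le N-f\big)\le o(1)+n^{Cn}\Big(C\ell^\gamma\prod_c\eta_c(m)\Big)^N n!\,2^N\,n^{-(2-\gamma+o(1))f}.
\]
The factors before the last one multiply to $\exp(O(N\log\log n))$. Since $\gamma<2$, the right side tends to zero.

(b) We use a switching argument. Choose $\varepsilon>0$ with $q\varepsilon<\min(\delta,4-\gamma)$. Divide $\R^q$ into cells with sides $n^{-\gamma_c-\varepsilon}$ and volume $v=n^{-\gamma-q\varepsilon}$. By Lemma \ref{boxes}, whp each cell contains at most $C_1$ values. A \emph{switch} is a transposition of two disjoint edges whose values lie in the same cell.

\emph{There are many switches.} Two given disjoint edges form a switch with probability of order $v$. The upper bound is \eqref{one}. The lower bound follows from the Cauchy--Schwarz inequality, because $O(1/v)$ cells carry half of the law of $D(12)$. Two pairs of disjoint edges with different vertex sets are both switches with probability $O(v^2)$, by applying \eqref{one} to a vertex that belongs to only one of the pairs. So the number of switches has mean of order $n^4v\to\infty$ and variance $O(n^7v^2+n^4v)$. Whp it is at least $c_0n^4v$.

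\emph{A switch hardly changes the likelihood.} Fix $c$, and let $W$ be the $n\times4n$ matrix of the first $4n$ coordinates of the observations. Put $G=WW^\top$, $U=G^{-1/2}W$ and $\Psi=U\operatorname{diag}(\tau_j^{-1})U^\top$. The density of $W$ is proportional to $e^{-\tr(G\Psi)/2}$. Hence, given $U$, the matrix $G$ has the Wishart density proportional to
\begin{equation}\label{wishart}
(\det G)^{(3n-1)/2}e^{-\tr(G\Psi)/2}.
\end{equation}
For fixed $x\ne0$, the ratio $x^\top\Psi x/x^\top G^{-1}x$ is then $\chi^2_{3n+1}$ \cite[Theorem 3.2.12]{Muirhead}. Take $x=e_i\pm e_j$ and use $\|\Psi\|\le Cn^{\beta_c}$. Whp all off-diagonal entries of $\Theta=(3n-1)G^{-1}-\Psi$ are $O(n^{\gamma_c}\log n)$. By (F2), whp $\|G^{-1}\|\le Cn^{\beta_c-1}$.

Condition, in every component, on $U$, the diagonal of $G$ and the coordinates after the $4n$-th. Then $D_c(ij)$ is a translate of $-2G_{ij}$, and $D$ has a conditional density $\varphi$. A switch adds to $G$ a symmetric matrix $E$ with four off-diagonal entries of size at most $n^{-\gamma_c-\varepsilon}$. The matrix $G+E$ is positive definite, and the logarithm of \eqref{wishart} changes by
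\[
\tfrac12\tr(\Theta E)+O\big(n\|G^{-1}\|^2\|E\|_F^2\big)=O(n^{-\varepsilon}\log n).
\]
So whp $\varphi(D\circ s)\ge\varphi(D)/2$ for every switch $s$.

\emph{Double counting.} Put $m=n^4v/\log n$. Call a switch \emph{admissible} for an array if its cell contains at most $C_1$ values and there is a $\sigma$ with at most $m$ errors, under which both switched edges are right and each of their endpoints has fewer than $n/4$ errors. If $\sigma$ has at most $m$ errors, then at most $9m$ edges are errors or touch a vertex with at least $n/4$ errors. So whp $\err(\widehat D)\le m$ implies that $D$ has at least $c_0n^4v$ admissible switches.

Conversely, fix an array $x$ with distinct values. We claim that at most $Cm$ transpositions $s$ are admissible for $x\circ s$. All the arrays $x\circ s$ give the same $\widehat D$. Let $\sigma_1$ be the permutation attached to one such transposition, so that $\sigma_1$ has at most $m+2$ errors on $x$. Let $s$ be any of them, with permutation $\sigma$, and let $ij$ be one of its edges. Then $ij$ is an error of $\sigma$ on $x$.

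If $\sigma$ and $\sigma_1$ agree at $i$ and $j$, then $ij$ is also an error of $\sigma_1$. If they differ at $i$, at most one edge at $i$ is right under both, so $\sigma_1$ has at least $n/2$ errors at $i$. The same holds for $j$. There are at most $4(m+2)/n$ such vertices. Hence $ij$ lies in a fixed set of at most $5(m+2)$ edges. Each edge belongs to at most $C_1$ of the transpositions, which proves the claim.

The conditional probability that $\err(\widehat D)\le m$ and that the whp events above hold is therefore at most
\begin{align*}
\frac2{c_0n^4v}\sum_s\int\mathbf 1_{\{s\text{ admissible for }y\}}\varphi(y\circ s)\,dy
&=\frac2{c_0n^4v}\int\#\{s:\ s\text{ admissible for }x\circ s\}\,\varphi(x)\,dx\\
&\le\frac C{\log n}.
\end{align*}
Since $m\ge n^{4-\gamma-\delta}$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Proposition \ref{blind}]
Let $\chi(x)$ be the sign of the first coordinate of $x$. Let $P$ have density
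\[
g(x,y)=1+\tfrac14\chi(x)+\tfrac14\chi(y)-\tfrac1{16}\chi(x)\chi(y)
\]
with respect to $\Gamma$. Both marginal densities equal $1+\chi/4$, and $g$ is not their product. The maps $(x,x')\mapsto(-x,-x')$ and $(y,y')\mapsto(-y,-y')$ preserve $\Gamma\otimes\Gamma$ and both distances. The average of $g(x,y)g(x',y')$ over the group they generate is
\[
\big(1+\tfrac1{16}\chi(x)\chi(x')\big)\big(1+\tfrac1{16}\chi(y)\chi(y')\big).
\]
So the two distances are independent, and the mean of $RR_n^{X,Y}(r,s)$ is the product of the means of its margins. Each recurrence rate is a $U$-statistic with values in $[0,1]$ and variance at most $1/n$. Hence $\mathbb ET_n$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{test}]
Embed finite signed measures in the reproducing kernel Hilbert space of $e^{-\|z-z'\|^2}$ on the product space. Let $\mu$ be $P$ minus the product of its marginals, and let $h$ be the norm of its embedding. The statistic $\HS(D)^{1/2}$ is the same norm for the empirical law. The feature vectors are bounded, so $\HS(D)^{1/2}=h+O_P(n^{-1/2})$.

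If $h=0$, then $\int e^{2\langle z,z'\rangle}e^{-\|z'\|^2}d\mu(z')=0$ for all $z$. All finite-dimensional projections of $e^{-\|\cdot\|^2}\mu$ then have zero Laplace transform, so $\mu=0$. Thus $h>0$ when $X$ and $Y$ are dependent. In that case Lemma \ref{true} gives, whp, $T_n^*\ge\HS(D)\ge h^2/2$, and the test rejects.

Under $H_0$ we have $h=0$ and $P\in\mathcal P$. The functional $\HS$ is invariant under relabelling, and the entries of $JA_cJ$ are bounded by $4$. Therefore
\begin{equation}\label{lip}
|\HS(M)-\HS(D)|\le C\err(M)/n^2 .
\end{equation}
By Lemma \ref{rough}, $T_n^*=O_P(1/L)$, so the probability of rejection tends to zero.
\end{proof}

\begin{proof}[Proof of Corollary \ref{contiguous}]
Under $P$, Lemmas \ref{true} and \ref{fine} together with \eqref{lip} give $n|T_n^*-\HS(D)|\le Cn^{3-\gamma+C_0\varepsilon}$ whp. This proves (a) when $C_0\varepsilon<\gamma-3$. Part (b) is Theorem \ref{upper} with $\delta<\gamma-4$. By contiguity, events that hold whp under $P$ also hold whp under $P_n$.
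\end{proof}

\end{document}
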